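# The Randomness-Distortion Function of Differentially Private Data Publishing

Claude

*Autonomous unpublished manuscript*

***Abstract*—A private publisher must randomize, and perturbing each of $n$ records separately takes order $n$ random bits. We determine how much randomness is necessary, up to constant factors and an additive $O(\log\log n)$. The setting is a trusted curator, pure $\varepsilon$-differential privacy, and a known memoryless source with a distortion measure on finite alphabets. We assume that the optimal distortion $D^*(\varepsilon)$ beats every constant output. Privacy holds for all databases, while distortion and randomness are averaged over the source. If $n^{-1/2}\ll\Delta\ll1/\log\log n$, then distortion $D^*(\varepsilon)+\Delta$ takes exactly $(1+o(1))\,\varepsilon s/\Delta$ nats for the whole database, where $-s$ is the left derivative of $D^*$ at $\varepsilon$. For fixed $\Delta>0$, $O(\log\log n)$ nats suffice. For $\Delta\le n^{-1/2}$ the answer has order $\min\{n,\sqrt{n\log(e/(n\Delta^2))}\}$. For uniform sources under Hamming distortion we also find the exact transition curve at $\Delta\asymp n^{-1/2}$. The mechanisms are not computationally efficient.**

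## I. Introduction

Statistical agencies protect their respondents by adding noise to what they publish. That noise must be generated and then kept secret. Garfinkel and Leclerc [1] estimated that the 2020 United States Census would require about 90 terabytes of random bits.

Sarwate and Sankar [2] modeled differentially private [3] publishing as a rate-distortion problem in which each record passes through a memoryless channel. They found the optimal binary channel under Hamming distortion and showed that any useful release carries a minimum privacy risk. Later work treated larger alphabets and other privacy measures [4], [5]. Their model differs from lossy compression in one basic way. Shannon's encoder can be deterministic, whereas a useful private memoryless channel consumes fresh randomness for every record. Coding over blocks cannot lower the distortion for a known memoryless source, but it might lower this second cost.

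The randomness needed for privacy has mostly been studied for query release. Canonne, Su, and Vadhan [6] showed that $\log_2 k+O(1)$ expected bits suffice for $k$ counting queries with error polynomial in $k$, and that this is necessary when the privacy parameters are polynomially small. Efficient constructions and better tradeoffs appear in [7], [8]. Kalinin and Pagh [9] separate public from private randomness for additive noise, and Girgis et al. [10] study limited randomness in locally private estimation. Closest to our first construction is the Poisson private representation of Liu et al. [11]. It simulates any pure private mechanism from a shared codebook, with a privacy guarantee that is weaker by a factor greater than two. We ask instead for the minimum randomness over *all* mechanisms that meet a given distortion. Unlike [6]–[8], we average this cost over the source.

How random must a publisher be to come within $\Delta$ of the optimal distortion, and how does the answer depend on the source? We show that over a wide range it has a universal form. If the privacy budget exceeds the least budget for the target distortion by a factor $1+\gamma$, then

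$$\text{minimum randomness}=\frac{1+o(1)}{\gamma}\ \text{nats},\qquad n^{-1/2}\ll\gamma\ll\frac1{\log\log n}.$$

This holds for every finite memoryless source, every distortion measure on finite alphabets, and every fixed budget above the minimum privacy risk. Linear randomness is needed only when $\Delta$ is exponentially small in $n$.

## II. Problem models

Notation: logarithms are natural and $\|\cdot\|$ is the $\ell_1$ norm. We write $a,a'$ for letters of $\mathcal X$, $b$ for a letter of $\hat{\mathcal X}$, and $x,y$ for sequences. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on the source, the distortion measure, and $\varepsilon$. They may change from line to line.

### A. Distortion and differential privacy

Let $\mathcal X$ and $\hat{\mathcal X}$ be finite, with $M=|\mathcal X|\ge2$. The database $X$ has $n$ i.i.d. entries with a distribution $P$ of full support. The distortion measure is normalized so that $d(a,b)\in[0,1]$, and $d(x,y)=\frac1n\sum_i d(x_i,y_i)$.

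Call a nonnegative function $f$ on $\mathcal X^n$ *$\kappa$-stable* if $f(x)\le e^\kappa f(x')$ whenever $x$ and $x'$ differ in one entry. Sums of $\kappa$-stable functions are $\kappa$-stable, and the parameters add under products. A mechanism $Q(y|x)$ is *$\varepsilon$-private* if $Q(y|\cdot)$ is $\varepsilon$-stable for every $y$.

### B. Private channels

Let $\mathcal Q_{\mathsf{DP}}(t)$ be the set of channels $W$ with $W(b|a)\le e^tW(b|a')$ for all $a,a',b$. Define

$$D^*(t)=\min_{W\in\mathcal Q_{\mathsf{DP}}(t)}\mathbb E_{P\times W}[d],\qquad D_{\max}=D^*(0).$$

This is the inverse form of the function $\varepsilon^*_{\mathsf{DP}}$ of [2]. We fix $\varepsilon>0$ and assume

$$D^*(\varepsilon)<D_{\max}.\tag{1}$$

If (1) fails, a constant output is optimal and no randomness is needed.

For an $\varepsilon$-private mechanism with output $Y\in\hat{\mathcal X}^n$, the averaged channel

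$$\bar W(b|a)=\frac1n\sum_i\mathbb P(Y_i=b\mid X_i=a)$$

has the same distortion as the mechanism. It lies in $\mathcal Q_{\mathsf{DP}}(\varepsilon)$ because the entries of $X$ are independent. Hence no mechanism beats $D^*(\varepsilon)$.

**Lemma 1** *Under (1), the following hold.*

*(i) Let $t\in[\varepsilon/2,\varepsilon]$. Let $\nu$ be a distribution on $\mathcal X\times\hat{\mathcal X}$ whose first marginal is within $\xi$ of $P$, and suppose that*

$$\frac{\nu(a,b)}{P(a)}\le e^t\frac{\nu(a',b)}{P(a')}+\xi\quad\text{for all }a,a',b.$$

*Then $\mathbb E_\nu[d]\ge D^*(t)-C\xi$.*

*(ii) If $\Delta$ is small enough and $W\in\mathcal Q_{\mathsf{DP}}(\varepsilon)$ has distortion at most $D^*(\varepsilon)+\Delta$, then for some $a\ne a'$ and $b$,*

$$W(b|a)\ge c,\qquad e^\varepsilon W(b|a')-W(b|a)\le C\Delta.$$

*(iii) $D^*$ is Lipschitz on $[\varepsilon/2,\varepsilon]$ and has a left derivative $-s$ at $\varepsilon$, with $0<s<\infty$.*

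*Proof:* For (i) we may assume that $\xi$ is small. Normalizing the rows of $\nu$ gives a channel $W$ with $\|P\times W-\nu\|\le\xi$ that violates each privacy constraint by at most $\xi'=C\xi$. Mix $W$ with a uniform output, giving the latter weight $|\hat{\mathcal X}|\xi'/(e^t-1)$. The result is in $\mathcal Q_{\mathsf{DP}}(t)$, and the distortion changes by at most $C\xi$.

For (ii), write $S_e(W)=e^\varepsilon W(b|a')-W(b|a)$ for a triple $e=(a,a',b)$ with $a\ne a'$. Linear programming duality gives multipliers $\mu_e\ge0$ such that every channel, private or not, satisfies

$$\mathbb E_{P\times W}[d]-D^*(\varepsilon)\ge\sum_e\mu_eS_e(W).\tag{2}$$

Suppose that an optimal $W^*$ has $W^*(b|a)=0$ for every triple with $\mu_e>0$. By privacy, each column of $W^*$ is either zero or strictly positive. By (2), $W^*$ minimizes distortion among all channels supported on its positive columns. Thus each $d(a,\cdot)$ is constant on these columns, and a constant output achieves $D^*(\varepsilon)$. This contradicts (1).

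By compactness, every nearly optimal private $W$ therefore has $W(b|a)\ge c$ for some triple with $\mu_e>0$. All terms on the right of (2) are nonnegative for such a $W$, so $S_e(W)\le C\Delta$.

For (iii), the Lipschitz property follows from (i). The linear program has finitely many bases. Each gives a value rational in $e^t$ and is optimal on a finite union of intervals and points. So $D^*$ is rational in $e^t$ just to the left of $\varepsilon$, and a finite left derivative exists. A channel that is optimal at $t<\varepsilon$ has $S_e(W)\ge(e^{\varepsilon-t}-1)W(b|a)$. For $t$ near $\varepsilon$, part (ii) then gives $D^*(t)-D^*(\varepsilon)\ge c(\varepsilon-t)$. ■

### C. Randomness

We define the *randomness-distortion function*

$$H_n(\Delta)=\min\{H(Y|X):\ Q\text{ is }\varepsilon\text{-private},\ \mathbb E[d(X,Y)]\le D^*(\varepsilon)+\Delta\}.$$

By the theorem of Knuth and Yao [12], the least expected number of fair bits needed to run a mechanism lies between $H(Y|X)/\log2$ and $H(Y|X)/\log2+2$.

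A deterministic private channel is constant. By compactness, a memoryless channel with distortion bounded away from $D_{\max}$ and below it has $H(Y|X)=\Omega(n)$.

Our constructions use *public coins*. These are a variable $\Omega$, independent of $X$, that selects an $\varepsilon$-private mechanism $Q_\Omega$. The mean of the pair (distortion, conditional entropy) of $Q_\Omega$ is a convex combination of at most three of its values. We can mix those three mechanisms using private coins. So any public-coin scheme with excess distortion at most $\Delta$ satisfies

$$H_n(\Delta)\le H(Y|X,\Omega)+\log3.\tag{3}$$

## III. General distortion measures

Let $\Phi_n(0)=n$, and for $\Delta>0$ let

$$\Phi_n(\Delta)=\begin{cases}1/\Delta,&\Delta\ge n^{-1/2},\\[2pt] \min\Big\{n,\sqrt{n\log\dfrac{e}{n\Delta^2}}\Big\},&\Delta<n^{-1/2}.\end{cases}$$

**Theorem 1** *Fix a memoryless source and a distortion measure on finite alphabets, and a privacy level $\varepsilon$ satisfying (1).*

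*(a) If $\sqrt n\,\Delta_n\to\infty$ and $\Delta_n\log\log n\to0$, then*

$$H_n(\Delta_n)=(1+o(1))\frac{\varepsilon s}{\Delta_n}.$$

*(b) There are $\Delta_0>0$ and $n_0$ such that for $n\ge n_0$ and $0\le\Delta\le\Delta_0$,*

$$c\,\Phi_n(\Delta)\le H_n(\Delta)\le C\,\Phi_n(\Delta)+C\log\log n.$$

Define $\gamma$ by $D^*(\varepsilon/(1+\gamma))=D^*(\varepsilon)+\Delta$. Lemma 1 gives $\Delta\sim\varepsilon s\gamma$ as $\Delta\to0$, so part (a) is the $1/\gamma$ law of the introduction. The next four subsections prove the theorem.

### A. Achievability for moderate excess distortion

We first show that almost all the coins of a pure private mechanism can be made public. This step needs no source model.

**Theorem 2** *Let $Q$ be any $\varepsilon$-private mechanism from $\mathcal X^n$ to a finite set $\mathcal Y$, with $\varepsilon>0$, and let $0<\gamma\le1$. There is a random mechanism $Q_\Omega$, every realization of which is $(1+\gamma)\varepsilon$-private, such that for every $x$,*

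$$\mathbb E\,Q_\Omega(\cdot|x)=Q(\cdot|x),\qquad \mathbb E\,H\big(Q_\Omega(\cdot|x)\big)\le\frac1\gamma+C\log\frac{\log\Lambda}{\gamma\min\{1,\varepsilon\}}.$$

*Here $\Lambda=4nM(1+\log|\mathcal Y|)$ and $C$ is an absolute constant.*

The Poisson codebook below is due to Li and El Gamal [13], and the use of power-law weights to Liu et al. [11]. We flatten the largest weights so that their sum concentrates. We then test whether the input is far from every database at which concentration fails, in the spirit of propose-test-release [14]. The main union bound thus covers only a small ball, which gives the double logarithm.

*Proof:* Delete unused outputs, so that $Q>0$. Set

$$g=\frac{\gamma}{1+\gamma},\quad \eta=\frac{\gamma^2\min\{1,\varepsilon\}}8,\quad Z_0=4+n\log M,\quad G=1+\log|\mathcal Y|.$$

Let $r=\lceil\eta^{-1}\log(Z_0G/\eta)\rceil$, and define $\beta$ by $(1-\beta)/\beta=\eta e^{\eta r}/Z_0$. Then $1/(3G)\le\beta\le1/(1+G)$. Put

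$$L=\frac{12}{\eta^2}\Big(r\log(nM)+\log\frac{12}{\eta\beta}\Big),\qquad \varphi(u)=\frac1L\min\{1,(u/u_0)^{-(1+g)}\},$$

where $u_0=gL/(1+g)$. Direct integration over $(0,\infty)$ gives

$$\int\varphi=1,\qquad\int\varphi\log\frac1\varphi=\log L+\frac1g.\tag{4}$$

*The codebook.* Let $\Omega$ be a Poisson process on $\mathcal Y\times(0,\infty)$ with rate one on each half-line. On input $x$, give the point $(y,t)$ the weight $\varphi(t/Q(y|x))$. This weight is $(1+g)\varepsilon$-stable. Let $Z(x)$ be the total weight.

For fixed $x$, the numbers $t/Q(y|x)$ form a Poisson process of rate one. Since $0\le L\varphi\le1$, for every real $\theta$ we have

$$\mathbb E\,e^{\theta LZ(x)}=\exp\int(e^{\theta L\varphi}-1)\le e^{L(e^\theta-1)}.$$

The usual Chernoff bounds follow:

$$\mathbb P(|Z(x)-1|>\eta/2)\le2e^{-L\eta^2/12},\qquad \mathbb P(Z(x)>u)\le e^{-L(u-2)}.$$

Let $\mathcal E_x$ be the event that $|Z-1|\le\eta/2$ throughout the Hamming ball of radius $r$ around $x$, and that $Z\le Z_0-1$ everywhere. The ball has at most $(nM)^r$ elements, so

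$$\mathbb P(\mathcal E_x^c)\le2(nM)^re^{-L\eta^2/12}+e^{-L}\le\eta\beta/4.\tag{5}$$

*The mechanism.* Let $B=\{x:|Z(x)-1|>\eta\}$, and let $\tilde Z$ be $Z$ clipped to $[1-\eta,1+\eta]$. Define $\sigma(x)$ by

$$\frac{\sigma(x)}{1-\sigma(x)}=\frac\eta{Z_0}\exp\big(\eta\min\{r,\operatorname{dist}(x,B)\}\big),$$

with $\operatorname{dist}(x,\emptyset)=\infty$. If $\max_xZ(x)\le Z_0$, put $\omega=\sigma/\tilde Z$. Otherwise put $\omega\equiv0$.

The mechanism selects each point $(y,t)$ with probability $\omega(x)$ times its weight, and outputs $y$. These probabilities sum to $p(x)=\omega(x)Z(x)$. With probability $1-p(x)$ it instead samples from a fallback $Q_1(\cdot|x)$, which is defined below and does not depend on $\Omega$.

Suppose that $\omega\not\equiv0$. Off $B$ we have $p=\sigma$, and on $B$ both $p$ and $\sigma$ are at most $\eta$. The functions $\sigma$ and $1-\sigma$ are $\eta$-stable. It follows that $\omega$ is $4\eta$-stable, $1-p$ is $5\eta$-stable, and $1-p\ge\beta$. These three statements also hold when $\omega\equiv0$.

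*Exactness.* Let $Q_0(y|x)$ be the probability, averaged over $\Omega$, of selecting a point with label $y$. Let $\bar p(x)=\sum_yQ_0(y|x)$. The Mecke formula [15] states that the expected sum of a function over the points of a Poisson process is the integral of its expectation with that point added. Thus

$$\frac{Q_0(y|x)}{Q(y|x)}=\int\varphi(u)\,\mathbb E\big[\omega\big(x;\Omega\cup\{(y,uQ(y|x))\}\big)\big]\,du.$$

Adding a point raises each value of $Z$ by at most $1/L\le\eta/2$. On $\mathcal E_x$, the quantity inside the expectation is therefore $(1-\beta)/(Z(x)+\varphi(u))$, which does not depend on $y$. Off $\mathcal E_x$ it lies in $[0,2]$. By (5), $|Q_0(y|x)/Q(y|x)-\bar p(x)|\le\eta\beta$. Define

$$Q_1(y|x)=\frac{Q(y|x)-Q_0(y|x)}{1-\bar p(x)}.$$

This is a probability distribution with $|Q_1/Q-1|\le\eta$, and it makes $\mathbb E\,Q_\Omega=Q$.

*Privacy.* The probability of selecting a given point is $((1+g)\varepsilon+4\eta)$-stable. The probability $(1-p)Q_1(y|\cdot)$ is $(\varepsilon+8\eta)$-stable. Since $\gamma-g\ge\gamma^2/2$, both parameters are at most $(1+\gamma)\varepsilon$.

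*Entropy.* The output is a function of the selected point or the fallback sample. We have $\omega\le1+2\eta$ and $\omega\log(1/\omega)\le1/e$, and (5) gives $1-\bar p\le2\beta$. By (4), the expected entropy is at most

$$(1+2\eta)\Big(\log L+\frac1g\Big)+\frac2e+2\beta\log|\mathcal Y|\le\frac1\gamma+2\log L+5.$$

Finally, $L=O(\eta^{-3}\log^2(\Lambda/\eta))$. ■

Apply Theorem 2 to $n$ uses of a channel that is optimal at level $\varepsilon/(1+\gamma)$, with $\gamma$ chosen as after Theorem 1. By (3),

$$H_n(\Delta)\le\frac1\gamma+C\log\frac1\gamma+C\log\log n$$

for small $\Delta>0$ and large $n$. This proves the upper bound in (a), and the upper bound in (b) for $\Delta\ge n^{-1/2}$.

### B. The sharp converse

The idea is that a mechanism with entropy $H$ cannot use its whole privacy budget. Seen from one coordinate, it acts like a channel at level about $\varepsilon(1-1/H)$.

**Lemma 2** *For each $\kappa\in(0,1)$ there are $C_\kappa,\Delta_\kappa>0$ such that $H_n(\Delta)\ge(1-3\kappa)\varepsilon s/\Delta$ whenever $C_\kappa/\sqrt n\le\Delta\le\Delta_\kappa$.*

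*Proof:* Take an $\varepsilon$-private mechanism with excess distortion at most $\Delta$. Let $V(x,y)=-\log Q(y|x)\ge0$, so that $H:=H(Y|X)=\mathbb EV$. Fix $A\ge2$. The function $(v+A)e^{-v}$ is decreasing on $v\ge0$. For neighbors $x,x'$ we have $V(x',y)\le V(x,y)+\varepsilon$, and hence

$$Q(y|x')\big(V(x',y)+A\big)\ge e^{-\varepsilon}Q(y|x)\big(V(x,y)+A+\varepsilon\big).\tag{6}$$

Let $\tau$ be the joint type of $(X,Y)$. Since $V$ may be correlated with $\tau$, we condition on a noisy copy $R=\tau+N$. Here $N$ is independent of $(X,Y)$ and has independent Laplace coordinates of scale $n^{-1/2}$. Changing one entry of $x$ changes the conditional density of $R$ by a factor of at most $e^{2/\sqrt n}$.

Use (6) with $x_i=a$, $x_i'=a'$, and $y_i=b$. Multiply by $\prod_{j\ne i}P(x_j)$ and the conditional density of $R$, sum over the remaining entries, and average over $i$. This gives

$$\frac{\mathbb E[(V+A+\varepsilon)\tau(a,b)\mid R]}{P(a)}\le e^{\varepsilon+2/\sqrt n}\,\frac{\mathbb E[(V+A)\tau(a',b)\mid R]}{P(a')}.\tag{7}$$

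Define the following functions of $R$:

$$h=\mathbb E[V+A\mid R],\quad \nu=\frac{\mathbb E[(V+A)\tau\mid R]}h,\quad\bar\tau=\mathbb E[\tau\mid R],\quad t=\varepsilon-\log\Big(1+\frac\varepsilon h\Big).$$

Then $h\ge A$ and $t\in[\varepsilon/2,\varepsilon]$. Dividing (7) by $h+\varepsilon$ yields

$$\frac{\nu(a,b)}{P(a)}\le e^t\frac{\nu(a',b)}{P(a')}+C\big(\|\nu-\bar\tau\|+n^{-1/2}\big).$$

Because $N$ is independent of $V$,

$$\mathbb E\|\nu-R\|\le\frac{\mathbb E[(V+A)\|N\|]}A\le\frac{C(1+H/A)}{\sqrt n}.$$

The quantities $\|\bar\tau-R\|$, $\|\tau-R\|$, and the distance from the type of $X$ to $P$ all have mean at most $C/\sqrt n$. Apply Lemma 1(i) to $\nu$ for each $R$, and average:

$$\Delta+\frac{C(1+H/A)}{\sqrt n}\ge\mathbb E[D^*(t)-D^*(\varepsilon)].\tag{8}$$

If $A$ is large enough in terms of $\kappa$, Lemma 1(iii) gives $D^*(t)-D^*(\varepsilon)\ge(1-\kappa)\varepsilon s/h$. By Jensen's inequality, the right side of (8) is then at least $(1-\kappa)\varepsilon s/(H+A)$.

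Take $A=\kappa\varepsilon s/\Delta$, which is large enough if $\Delta_\kappa$ is small. We may assume that $H\le\varepsilon s/\Delta$. For large $C_\kappa$, the left side of (8) is then at most $(1+\kappa)\Delta$. Therefore

$$H\ge\Big(\frac{1-\kappa}{1+\kappa}-\kappa\Big)\frac{\varepsilon s}\Delta\ge(1-3\kappa)\frac{\varepsilon s}\Delta.\qquad■$$

This completes (a). Since $H_n$ is nonincreasing, it also gives the lower bound in (b) whenever $\sqrt n\,\Delta$ is at least a fixed positive constant.

### C. The converse for small excess distortion

We now restrict the mechanism to subcubes of databases. On a subcube, privacy forces the Hamming weight to be a mixture of truncated binomials.

**Lemma 3** *Let $Q$ be $\varepsilon$-private and $\pi\in(0,1)$. Let $S$ be a random variable that determines $Y$, an integer $m\le n$, and a map $z\mapsto x(z)$ on $\{0,1\}^m$ taking neighbors to neighbors. Suppose that, given $S$, we have $X=x(z)$, where $z$ has law proportional to*

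$$\Big(\frac\pi{1-\pi}\Big)^{|z|}f(z),\qquad f(z)=e^{\varepsilon|z|}Q(Y|x(z)).$$

*Let $U=|z|$. Then there is an integer random variable $K$ such that, given $(m,K)$, $U$ is $\mathrm{Bin}(m,\pi)$ conditioned to be at least $K$, and*

$$H(Y|X)+1\ge\varepsilon\,\mathbb E[U-K].$$

*Proof:* By privacy, $f$ is nondecreasing in each coordinate. Given $(S,z)$, draw $T$ uniformly from $(0,f(z))$. Then $\mathbb E[\varepsilon U-\log T]=H(Y|X)+1$.

Given $(S,T)$, the vector $z$ is i.i.d. Bernoulli($\pi$) conditioned on the increasing set $\{f>T\}$. Let $w(k)$ be the fraction of weight-$k$ vectors that lie in this set, with $w(-1)=0$. Following a uniformly random maximal chain shows that $w$ is nondecreasing.

Given $(S,T,U)$, draw $K=k\in\{0,\dots,U\}$ with probability $(w(k)-w(k-1))/w(U)$. Then $U$ has the stated conditional law. Since $w(K)>0$, some vector of weight $K$ has $f>T$. As $Q\le1$, this gives $\varepsilon K>\log T$, and the inequality follows. ■

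Let $\Delta\le n^{-1/2}$. Take a mechanism with excess distortion at most $\Delta$, and apply Lemma 1(ii) to $\bar W$ to obtain $a,a',b$. Let

$$J=\{i:Y_i=b,\ X_i\in\{a,a'\}\},\qquad m=|J|,$$

and let $S=(Y,J,(X_i)_{i\notin J})$. For $i\in J$ put $z_i=\mathbf 1(X_i=a')$. Lemma 3 applies with $\pi/(1-\pi)=e^{-\varepsilon}P(a')/P(a)$. Moreover,

$$\mathbb E\,m\ge cn,\qquad \mathbb E[U-\pi m]=n\pi P(a)\big(e^\varepsilon\bar W(b|a')-\bar W(b|a)\big)\le Cn\Delta.$$

Let $\delta=\mathbb E[U-\pi m\mid m,K]\ge0$. By Markov's inequality and $m\le n$, with probability at least $c$ we have both $m\ge cn$ and $\delta\le Cn\Delta$. On this event put $t=\pi m-K$. Then $\mathbb E[U-K\mid m,K]=\delta+t\ge t$, and $t\ge-\delta\ge-C\sqrt n$.

If $K\le\pi m/2$, then $t\ge cn$. Otherwise we use two standard facts about the binomial probabilities $p_k$:

$$\sum_{j\ge k}(j-\pi m)p_j=k(1-\pi)p_k,\qquad p_k\ge\frac1{\sqrt{2m}}\exp\Big(-\frac{(k-\pi m)^2}{m\pi(1-\pi)}\Big).$$

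The first sum telescopes. The second bound follows from Stirling's formula and the bound of relative entropy by $\chi^2$-divergence. Together they give

$$Cn\Delta\ge\delta\ge c\sqrt n\,e^{-Ct^2/n}.$$

If $\sqrt n\,\Delta$ is below a small enough constant, this inequality and $t\ge-C\sqrt n$ force $t\ge c\sqrt{n\log(e/(n\Delta^2))}$. If $\Delta=0$, this case cannot occur.

In both cases $t\ge c\,\Phi_n(\Delta)$. Since $U\ge K$ always, Lemma 3 completes the lower bound in (b). ■

### D. Achievability for small excess distortion

We use a sampling argument of the kind familiar from soft covering [16].

**Lemma 4** *Let $F(y|x)>0$ be $\varepsilon$-stable for each $y$ in a subset of $\hat{\mathcal X}^n$, with $\sum_yF(y|x)\le1$. Suppose that for some distribution $q$ and some $\Gamma\ge1$,*

$$v(x,y):=\log\frac{\Gamma q(y)}{F(y|x)}\in[0,v_0].$$

*For each $\eta\in(0,1)$ there are finitely many words $y_j$ and $\varepsilon$-stable weights $w_j(x)$ such that, for all $x$,*

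$$\Big|\sum_jw_j-\sum_yF\Big|\le\eta,\qquad\Big|\sum_jw_j\,d(x,y_j)-\sum_yF\,d(x,y)\Big|\le\eta,$$

$$\sum_jw_j\log\frac1{w_j}\le\sum_yFv+\eta v_0+C\log\frac{2n}\eta.$$

*Proof:* Draw $N=\lceil3\Gamma\eta^{-2}\log(7M^n)\rceil$ words from $q$, and put $w_j=F(y_j|x)/(Nq(y_j))$. Fix $x$ and one of the test functions $1$, $d$, $v/v_0$. By Bernstein's inequality, the weighted sum differs from its mean by more than $\eta$ with probability at most $2e^{-N\eta^2/(3\Gamma)}$. A union bound gives a codebook that works in all $3M^n$ cases. Finally, $\log(1/w_j)=v(x,y_j)+\log(N/\Gamma)$. ■

Let $W$ be optimal at level $\varepsilon$, with unused outputs deleted. Let $q$ be the output distribution of $W^n$. The information density $\imath(x,y)=\log(W^n(y|x)/q(y))$ is a sum of $n$ bounded i.i.d. terms, each with mean $I\ge0$.

Fix a small constant $\theta_0$ and a parameter $1\le z\le\theta_0\sqrt n$. Put

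$$\theta=z/\sqrt n,\qquad\beta=e^{-4z^2},\qquad k=nI+C_1z\sqrt n.$$

By Hoeffding's lemma we can choose $C_1$ so that $\mathbb E\,e^{\theta(\imath-k)}\le\beta$. Define

$$\psi(t)=\begin{cases}e^{\theta(t-k)}/(1+\theta),&t\le k,\\ 1-\theta e^{k-t}/(1+\theta),&t>k.\end{cases}$$

The slope of $\log\psi$ lies in $[0,\theta]$, and the slope of $t+\log(1-\psi(t))$ lies in $[0,1]$. Also $\mathbb E\,\psi(\imath)\le\beta$.

It follows that $F=W^n\cdot(1-\psi(\imath))$ is $\varepsilon$-stable. With $\Gamma=e^k$ it satisfies

$$0\le v\le(k-\imath)_++\log(2/\theta)\le Cn.$$

The missing mass $\delta(x)=\sum_yW^n(y|x)\psi(\imath(x,y))$ is $C\theta$-stable. To see this, couple the outputs for two neighboring inputs so that they agree off one coordinate. The two information densities then differ by at most $C$.

Apply Lemma 4 with $\eta=\beta\theta$, and output $y_j$ with probability $(1-\beta)w_j(x)$. The remaining probability $\rho(x)$ is within $\beta\theta$ of $\beta+(1-\beta)\delta(x)$. It is therefore $C_2\theta$-stable for some constant $C_2$.

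With probability $\rho(x)$ we run a fallback. As in Lemma 1(i), mix $W$ with a uniform output of weight $C\theta$ to obtain a channel at level $(\varepsilon-C_2\theta)/(1+\theta)$. Simulate $n$ uses of this channel by Theorem 2 with $\gamma=\theta$. The fallback is $(\varepsilon-C_2\theta)$-private, so the whole mechanism is $\varepsilon$-private for each value of the public coins.

Let $\bar d(x)=\sum_yW^n(y|x)d(x,y)$. The fallback has expected distortion at most $\bar d(x)+C\theta$ on each input. Taking expectations under $P^n\times W^n$, the excess distortion of the mechanism is at most

$$\mathbb E\big[\psi(\imath)\,|\bar d(X)-d(X,Y)|\big]+C\beta\theta\le\sqrt{\beta/n}+C\beta\theta\le\frac{C_3e^{-2z^2}}{\sqrt n}.$$

The first inequality uses Cauchy–Schwarz and $\psi^2\le\psi$. By Lemma 4 and Theorem 2, the entropy is at most

$$\mathbb E(k-\imath)_++Cn\beta\theta+\frac1\theta+C\log\frac{2n}{\beta\theta}\le Cz\sqrt n.$$

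For $0<\Delta\le n^{-1/2}$, choose the least $z\ge1$ with $C_3e^{-2z^2}\le\sqrt n\,\Delta$, and apply (3). If this $z$ exceeds $\theta_0\sqrt n$, or if $\Delta=0$, then $\Phi_n(\Delta)\ge cn$ and we use $W^n$ itself. This completes the proof of Theorem 1. ■

## IV. Hamming distortion

### A. Classes of binary sources

Consider the class of Bernoulli sources with $p\in[p_{\min},p_{\max}]\subset(0,1/2)$ studied in [2]. Suppose that $\varepsilon>\log((1-p_{\max})/p_{\max})$. By [2, Theorem 1], the optimal worst-case distortion is $\pi=1/(1+e^\varepsilon)$. It is attained by randomized response, and it is also the optimum for the single source $p_{\max}$, for which $s=\pi(1-\pi)$.

Allow public coins, and take the worst case over the class of both distortion and $H(Y|X,\Omega)$. In the range of Theorem 1(a), the minimum randomness is then

$$(1+o(1))\frac{\varepsilon\,\pi(1-\pi)}{\Delta_n}.$$

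The upper bound holds because Theorem 2 applies to every individual database. The lower bound is Theorem 1(a) at $p_{\max}$, combined with (3).

### B. Uniform sources and the transition

Now let $P$ be uniform on $M$ letters, with $\hat{\mathcal X}=\mathcal X$. Then $D^*(\varepsilon)=\pi:=(M-1)/(e^\varepsilon+M-1)$ by [4, Theorem 1]. Let $\sigma^2=\pi(1-\pi)$.

For a standard normal variable $\mathsf N$, put $\lambda(u)=\mathbb E[\mathsf N\mid\mathsf N\ge u]$. This function maps $\mathbb R$ onto $(0,\infty)$. Sampford [17] showed that it is convex, with $0<\lambda'<1$.

**Theorem 3** *For a uniform source under Hamming distortion and fixed $\varepsilon>0$, if $\sqrt n\,\Delta_n\to\sigma\lambda(u)$ for some real $u$, then*

$$\frac{H_n(\Delta_n)}{\sqrt n}\to\varepsilon\sigma\big(\lambda(u)-u\big).$$

*Proof:* For the converse, put $A_i=X_i$ when $X_i\ne Y_i$. Otherwise draw $A_i$ uniformly from the letters other than $Y_i$. Lemma 3 applies with $S=(Y,A_1,\dots,A_n)$, $m=n$, and $z_i=\mathbf 1(X_i\ne Y_i)$. Also $\mathbb E[U-n\pi]\le n\Delta_n$.

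Let $\kappa=1/\lambda'(u)-1>0$. By convexity, $(1+\kappa)\lambda(w)-w$ is minimized at $w=u$. Call the minimum $\ell$. We claim that, uniformly in $K$,

$$\mathbb E[U-K\mid K]+\kappa\,\mathbb E[U-n\pi\mid K]\ge\sigma\sqrt n\,(\ell-o(1)).$$

Put $w=(K-n\pi)/(\sigma\sqrt n)$. For $w$ in a bounded interval, the claim follows from the central limit theorem and uniform integrability. For large $|w|$ it holds because both conditional means are nonnegative and one of them is at least $|w|\sigma\sqrt n$. Averaging over $K$ gives

$$\frac{H_n(\Delta_n)+1}\varepsilon+\kappa n\Delta_n\ge\sigma\sqrt n\,(\ell-o(1)),$$

which is the required lower bound.

For achievability, fix $u'<u$ and put $k=n\pi+u'\sigma\sqrt n$. Let $F(y|x)$ be the distribution proportional to $\exp(-\varepsilon\max\{k,nd(x,y)\})$. Its normalizing constant does not depend on $x$, so it is $\varepsilon$-stable. Under $F$, the variable $U=nd(x,Y)$ is $\mathrm{Bin}(n,\pi)$ reweighted by $e^{-\varepsilon(k-U)_+}$. Therefore

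$$\frac{\mathbb E[U-n\pi]}{\sigma\sqrt n}\to\lambda(u'),\qquad\frac{\mathbb E(U-k)_+}{\sigma\sqrt n}\to\lambda(u')-u'.$$

Apply Lemma 4 with $q$ uniform, $\Gamma=\max F/q$, and $\eta=n^{-2}$. Here $v=\varepsilon(U-k)_+$. Output $y_j$ with probability $(1-1/n)w_j(x)$, and otherwise output a fixed word.

The remaining probability is within $n^{-2}$ of $1/n$, so the mechanism is $\varepsilon$-private for large $n$. Its excess distortion is eventually below $\Delta_n$, and its entropy is at most $\varepsilon\,\mathbb E(U-k)_++O(\log n)$. Letting $u'\uparrow u$ finishes the proof. ■

As $u\to\infty$ we have $\lambda(u)(\lambda(u)-u)\to1$. Since $s=\sigma^2$ here, this curve joins the law of Theorem 1(a).

## V. Conclusion

For a known memoryless source, memoryless channels minimize distortion under differential privacy, but they use far more randomness than a trusted curator needs. Accepting any fixed excess distortion lowers the cost from order $n$ to $O(\log\log n)$. Over a wide range, the cost in nats is asymptotically the reciprocal of the relative slack in the privacy budget.

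Several questions remain. We do not know whether the $\log\log n$ term is necessary, and so whether $H_n(\Delta)$ stays bounded for every fixed $\Delta>0$. We have the exact transition curve only for uniform sources under Hamming distortion. Our mechanisms use unstructured codebooks of at least exponential size, and efficient versions would be of interest. Finally, our converses rely on pure privacy, and the tradeoff under $(\varepsilon,\delta)$-differential privacy may be different.
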